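# A Short Proof that Stability in Graphical One-Sided Markets is NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical one-sided market, each agent receives one item and cares both about that item and about who holds the adjacent items. Massand and Simon showed that it is NP-complete to decide whether such a market has a 2-stable allocation, that is, one in which no two agents both gain by exchanging items. We give a short proof of this theorem. The reduction adds disjoint directed triangles to an instance of Independent Set. It uses a single edge weight and a common 0/1 valuation, and its correctness follows from one application of the pigeonhole principle. A variant shows that the problem is NP-complete even with uniform valuation, an unweighted player graph of degree at most five and a complete bipartite item graph.

## 1 Introduction

When houses, offices or seats are assigned, people usually care about their neighbours as well as about what they receive. Massand and Simon [2019] model this by adding two graphs to the housing market of Shapley and Scarf [1974]. One records which items are adjacent, and the other records how much each agent gains or loses by being next to another. If these influences are symmetric, a 2-stable allocation always exists. In general it need not, and deciding whether it does is NP-complete [Massand and Simon, 2019, Theorem 6].

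In this paper we reprove that theorem in full. The original reduction is from 3-SAT. It has six types of players, a four-player gadget for each clause and numbers on four scales, and five lemmas locate the players in a stable allocation. Massand and Simon also prove a separate PLS-completeness theorem for symmetric markets. Its proof is already short, and we do not treat it here.

Our proof uses a clique of desirable items. Everyone would like one of them, unless it means being next to someone they dislike. We add enough directed triangles of dislike that, however the clique is filled, some outsider is willing to replace *any* insider. An allocation is then stable exactly when no insider wants to leave, which means that the insiders form an independent set.

Other proofs of NP-hardness come from seat arrangement, which is the case of uniform valuation. Bodlaender et al. [2020, Theorem 6] observe that this case contains the exchange-stable roommates problem. The observation is short, but leaves the work to the hardness theorem for that special case [Cechlárová, 2002; Cechlárová and Manlove, 2005].

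The closest earlier proof that we know is that of Ceylan, Chen and Roy [2023, Theorem 18]. They use an item graph consisting of a clique and isolated vertices, and they read the solution of a graph problem from the occupants of the clique. We keep both ideas. Their construction adds two special agents who interact with the vertex agents, and it needs a separate argument about where these agents can sit in a stable arrangement. Our proof has no such step. The added players have no edges to the input graph, all players follow the same rule, and one criterion decides the stability of every allocation. Ceylan et al. also obtain hardness when each agent cares about boundedly many others (their Theorem 19, whose proof we have not compared with ours). Their Table 1 leaves that case open for non-negative preferences, and Theorem 2 below covers it.

The directed triangle is the standard example of a digraph without a kernel, and it plays that role in Chvátal's [1973] proof that kernel existence is NP-complete. The property we need is the same one: a triangle has room for only one independent vertex, but it takes two vertices to dominate it.

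## 2 The Model

An instance of the *graphical matching problem* has a set $N$ of players and a set $A$ of items with $|A|=|N|$, together with:

- a directed *player graph* $G=(N,\tau,w)$, with a weight $w_{j,i}$ on each edge $(j,i)\in\tau$;
- an undirected *item graph* $H=(A,\lambda)$;
- a non-negative *valuation* $v_i$ on $A$ for each player $i$.

All numbers are rational, and neither graph has loops. Let $i_\tau=\{j\mid (j,i)\in\tau\}$ be the set of *in-neighbours* of $i$. An *allocation* is a bijection $\pi:N\to A$. It gives player $i$ the utility

$$u_i(\pi)=v_i(\pi(i))+\sum_{j\in i_\tau:\ \{\pi(i),\pi(j)\}\in\lambda} w_{j,i}.$$

Two players form a *blocking pair* if exchanging their items strictly increases both utilities. An allocation is *2-stable* if it has no blocking pair. It is *core stable* if no non-empty set of players can redistribute its own items so that all its members strictly gain.

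An instance has *uniform valuation* if all the values $v_i(a)$ are equal, and it is *unweighted* if all edge weights are 1. Independence, degree and planarity in $G$ refer to the underlying undirected graph. A *directed triangle* consists of three players with edges $(x,y),(y,z),(z,x)$. If it is a component of $G$, then of any two of its players, one has the other as its only in-neighbour.

**Example 1.** Let $G$ be two disjoint directed triangles with all weights $-2$. Three items form a clique and are worth 1 to everyone. The other three are isolated and worth 0. In any allocation, one triangle has two players in the clique and the other has two players outside it. One of the first two has utility $-1$ and would get 0 by leaving. One of the last two has utility 0 and would get 1 by entering. These players form a blocking pair, so no allocation is 2-stable.

Our reductions start from Independent Set: given an undirected graph $Q$ and an integer $k\ge1$, decide whether $Q$ has $k$ pairwise non-adjacent vertices. This problem is NP-complete [Karp, 1972], even for planar graphs of degree at most three [Garey and Johnson, 1977]. We use no other external result.

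## 3 Stability in Asymmetric Neighbourhood

To pass from Example 1 to a reduction, we take more triangles and place the input graph beside them.

**Theorem 1.** *It is NP-complete to decide whether an instance of the graphical matching problem has a 2-stable allocation. This holds even if every edge weight is $-2$, all players share one 0/1 valuation, and the item graph is a clique together with isolated vertices.*

*Proof.* The problem is in NP, since an allocation can be checked by trying all pairs of players.

Let $Q=(V,E)$ and $k\le |V|$ be an instance of Independent Set. The player graph $G$ is the disjoint union of $Q$, with each edge directed both ways, and $k+1$ directed triangles. Every edge has weight $-2$. There are $2k+1$ items that form a clique and are worth 1 to every player. All other items are isolated and worth 0. This instance can be built in polynomial time.

For an allocation $\pi$, let $S$ be the set of the $2k+1$ players who hold clique items. Then

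$$u_i(\pi)=\begin{cases}1-2\,|i_\tau\cap S| & \text{if } i\in S,\\ 0 & \text{if } i\notin S.\end{cases}$$

Each triangle adds exactly one to the independence number, so $G$ has an independent set of size $2k+1$ if and only if $Q$ has one of size $k$. It therefore suffices to show that **$\pi$ is 2-stable if and only if $S$ is independent in $G$.**

Suppose $S$ is independent. Its members have the maximum possible utility, 1, so none of them is in a blocking pair. Two players outside $S$ gain nothing by exchanging items. Hence $\pi$ is 2-stable.

Suppose $S$ is not independent. Then some $i\in S$ has negative utility. Since $|S|<2(k+1)$, some triangle has two players outside $S$. One of them, $j$, has the other as its only in-neighbour. If $i$ and $j$ exchange items, the utility of $i$ rises to 0 and that of $j$ rises from 0 to 1. Hence $(i,j)$ is a blocking pair. ∎

The same proof covers larger coalitions and sparse player graphs.

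**Corollary 1.** *For each of 2-stability and core stability, deciding whether a stable allocation exists is NP-hard under the restrictions of Theorem 1, even if the player graph is planar and has degree at most three.*

*Proof.* If $S$ is independent, no member of $S$ can gain, and a coalition outside $S$ owns only isolated items of value 0. Thus $\pi$ is core stable. Otherwise $\pi$ has a blocking pair. So the two notions coincide on the instances above. If $Q$ is planar and has degree at most three, the same is true of $G$. ∎

The argument does not depend on having item valuations. Set them all to 0 and put an edge on every ordered pair of distinct players, with weight $-2k$ on the edges of $G$ and weight 1 elsewhere. A member of $S$ has the maximum possible utility, $2k$, if none of its in-neighbours in $G$ lies in $S$. Otherwise its utility is at most $(2k-1)-2k<0$. Players outside $S$ still have utility 0. The proof of Theorem 1 therefore applies with the utility $2k$ in place of 1, and it gives NP-completeness for seat arrangement as well.

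## 4 Stability in Unweighted Neighbourhood

Both versions of the reduction use negative weights, so one may ask whether hardness depends on them. It does not. When the item graph is complete bipartite, positive weights already make players want their in-neighbours on the opposite side.

**Theorem 2.** *Deciding whether a 2-stable allocation exists is NP-complete for unweighted instances with uniform valuation, even if the item graph is complete bipartite and the player graph has degree at most five.*

*Proof sketch.* One side of the item graph takes the role of the clique, and the triangles again supply an outsider who will replace any insider. An insider now wants to leave when a majority of its in-neighbours are insiders. We give each vertex of degree $d$ in $Q$ a further $d-1$ private in-neighbours. When these are all inside, a single neighbour from $Q$ creates such a majority. The full proof is in the Appendix. ∎

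## 5 Conclusions

Mutual consent is the obstacle in a hardness proof for 2-stability, because an unhappy player destabilises an allocation only if someone agrees to trade. Disjoint directed triangles supply such a partner in every allocation, and what remains is Independent Set. It would be interesting to know whether a similar device works when the item graph is a path or a cycle.

## Appendix

*Proof of Theorem 2.* Membership in NP is as before. Let $Q=(V,E)$ and $k\le|V|$ be an instance of Independent Set in which every vertex $x$ has degree $d_x\in\{1,2,3\}$. Excluding isolated vertices loses nothing, since each can be deleted while decreasing $k$ by one.

Direct each edge of $Q$ both ways. For every $x\in V$, add a set $P_x$ of $d_x-1$ new players, each with a single edge, directed to $x$. Put $p=\sum_x|P_x|$ and $\ell=p+k$, and add $\ell+1$ disjoint directed triangles. All weights are 1 and all valuations are 0. The player graph has degree at most five.

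The item graph is complete bipartite, with $2\ell+1$ items on its first side and the remaining items on its second side. For an allocation, let $S$ be the set of players on the first side. A player's utility is the number of its in-neighbours on the opposite side, so exchanges within a side change nothing.

Suppose $I$ is an independent set of size $k$ in $Q$. Let $S$ consist of $I$, all the sets $P_x$, and one player from each triangle, so that $|S|=k+p+\ell+1=2\ell+1$. No member of $S$ gains by an exchange with an outsider:

- A player in $P_x$ always has utility 0.
- A triangle player in $S$ already has its maximum utility, 1.
- A player $x\in I$ has utility $d_x$. After an exchange, its only possible in-neighbours on the opposite side are the $d_x-1$ players of $P_x$ and its exchange partner.

Hence the allocation is 2-stable.

Conversely, take a 2-stable allocation. Since $|S|<2(\ell+1)$, some triangle player $j$ lies outside $S$ together with its only in-neighbour. Player $j$ gains by an exchange with any member of $S$. Thus no member of $S$ has more in-neighbours inside $S$ than outside it, since such a member would form a blocking pair with $j$. In particular, $S$ contains at most one player from each triangle.

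Let $I=\{x\in V\mid \{x\}\cup P_x\subseteq S\}$. If some $x\in I$ had a neighbour from $Q$ in $S$, then at least $d_x$ of its $2d_x-1$ in-neighbours would lie in $S$, which we have just excluded. So $I$ is independent in $Q$. The set $\{x\}\cup P_x$ contributes $|P_x|+1$ players to $S$ if $x\in I$, and at most $|P_x|$ otherwise. Therefore

$$2\ell+1=|S|\le p+|I|+(\ell+1),$$

which gives $|I|\ge \ell-p=k$. ∎
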